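# Learning to Coordinate without Agreeing on How to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for common-interest stochastic games require all agents to run the same learning algorithm with the same parameters. We ask what happens when each agent privately knows a good algorithm for the team, but different agents know different ones. The agents cannot communicate or observe each other's actions. We show that they can nevertheless do almost as well as the worst of their proposals. If the proposals come from a list of $M$ algorithms and each has regret $c\sqrt t$, where $c$ is unknown and at least the noise level of the game, then a simple protocol has regret $O(c\sqrt{Mt\log c})$, for any number of agents. The factor $\sqrt M$ is necessary, the worst proposal cannot be replaced by the best, and ignoring the proposals can cost $c^2$ in place of $c$. As an application, we characterize the regret attainable by agents who know only their own action-set sizes.

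## 1. Introduction

In a *common-interest stochastic game* (CISG), several agents jointly control a Markov decision process and receive the same payoff. Brafman and Tennenholtz (2003) observed that such agents can learn efficiently even under *imperfect monitoring*, when none of them sees the others' actions. Each agent simulates the same deterministic single-agent learner and performs its own component of the chosen joint action. The simulations receive identical inputs, so they stay identical.

This method needs a good deal of prior agreement. Their main theorem assumes a *shared* bound on the action-set sizes, shared accuracy parameters, and a shared choice of learner. Suppose instead that every agent has a valid bound, but each has its own. More generally, suppose that every agent knows an algorithm that would work well if the whole team followed it. Can the team use this knowledge?

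The two obvious approaches fail. First, the agents cannot simply follow their own proposals. In a $2\times2$ game that pays only on the diagonal, "play $(1,1)$" and "play $(2,2)$" are both perfect, but mixing them earns nothing. Second, the agents cannot begin by exchanging proposals through the payoffs. An agent may have no influence on anything the others observe until the learning problem has already been solved.

Later work retains the prior agreement. Chang, Jafarnia-Jahromi and Jain (2021) and Xu, Bi and Chang (2026) obtain centralized regret rates in bandits and episodic games from an agreed ordering of joint actions. Parada, Zhao and Chang (2026) make agents agree on a parameter that all of them estimate from data. Li, Lai and Wang (2026) study independent gradient learners, which can be trapped at suboptimal joint actions. Anwar et al. (2023) let agents hold different noisy models of the game, but assume a common prior and noise model. To our knowledge, no regret guarantee in terms of privately held proposals is known.

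The strongest applicable results discard the proposals and perform *model selection* over all $M$ candidate algorithms (Agarwal et al., 2017; Cutkosky et al., 2021). If the best candidate has regret $c\sqrt T$ with $c$ unknown, Pacchiano, Dann and Gentile (2024) obtain regret $\tilde O(cM\sqrt T+c^2\sqrt{MT})$ in bandit and episodic problems. The square cannot be removed (Lattimore, 2015; Marinov & Zimmert, 2021).

We show that private proposals remove the square, although no agent need ever learn another's proposal. Our protocol has regret $O(c\sqrt{MT\log c})$, where $c$ is now the coefficient of the worst proposal. It treats the algorithms as black boxes, needs no resets of the game, and is not told $c$, the horizon, the mixing time or the number of agents. Exact coordination is known to require common knowledge (Halpern & Moses, 1990). For learning, it suffices, up to this overhead, that everybody knows.

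Section 2 gives the definitions. Section 3 presents the protocol, and Section 4 shows that its guarantee is optimal up to logarithmic factors. Section 5 returns to action-set sizes. For example, two agents with $k_1$ and $k_2$ actions, neither having any bound on the other's number, can attain regret $\tilde O((k_1+k_2)\sqrt T)$. This is the best possible for a protocol that is optimal on square games. Section 6 concludes, and the Appendix describes the base algorithms used in Section 5.

## 2. Background

We first describe the games, and then what the agents know.

### 2.1 Games and Regret

Write $[m]=\{1,\dots,m\}$. A CISG has $n$ agents and a known set of $N\ge2$ states. (A repeated game can be given two alternating states.) Agent $i$ has action set $[k_i]$, so there are $K=\prod_i k_i$ joint actions. At step $t$ the agents choose a joint action $a_t$ in state $s_t$. A payoff $r_t\in[0,1]$ and the next state are then drawn independently from unknown distributions depending on $(s_t,a_t)$. The agents start together. Each observes the states, the payoffs and its own actions.

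The *induced MDP* is the MDP of a single controller who chooses joint actions. We assume that its *diameter* $D$ is finite: the controller can reach any state from any other in expected time at most $D$. This includes all ergodic games. The optimal average payoff $v$ is then independent of the initial state, and there is a function $h$ on the states with

$$v+h(s)=\max_a \mathbb E[r+h(s')\mid s,a]. \tag{1}$$

We normalize $\min h=0$ and put $H=\max h$. It is known that $H\le D$ (Puterman, 1994; Bartlett & Tewari, 2009).

The *regret* of an interval of $\tau$ steps is $\tau v$ minus the payoff collected in it. We write $\mathrm{Reg}(t)$ for the regret of the first $t$ steps. The bound $\mathrm{Reg}(t)\le c\sqrt t$ says, for all $\epsilon$ at once, that the actual average payoff is $\epsilon$-optimal from step $c^2/\epsilon^2$ on.

### 2.2 Proposals, Assumptions and Noise

A *team algorithm* gives each agent a rule for choosing actions. The rule may use the agent's local knowledge, such as its action set, together with private coins and its observations since the algorithm was started. It must be defined on every sequence of observations.

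**Definition 1** *Fix a game and a horizon $T$. A team algorithm is $(c,\eta)$-good if, whenever all agents start it together in any state, with probability at least $1-\eta$ we have $\mathrm{Reg}(t)\le c\sqrt t$ for all $t\le T$.*

A *library* is a list $A_1,\dots,A_M$ of team algorithms known to all agents. Agent $i$ holds a private *proposal* $\theta_i\in[M]$. Proposals are fixed before play and may depend on the game in any way. We write $P=\{\theta_1,\dots,\theta_n\}$, and we assume nothing about algorithms outside $P$. A *protocol* is a team algorithm in which each agent may also use its own proposal.

Our examples use the single-agent algorithm UCRL2, which is deterministic once ties are broken in a fixed way. Suppose it is run with confidence parameter $\eta$ on an MDP with $N$ states, $Q$ actions and diameter $D$. Then, with probability at least $1-\eta$, its regret is at most $34DN\sqrt{Qt\ln(t/\eta)}$ for all $t>1$ (Jaksch, Ortner & Auer, 2010, Theorem 2). It does not need to know $D$.

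Finally, we bound how far the payoff can exceed $v$ by luck. Define the *noise level*

$$\sigma(\delta)=2\sqrt{(1+2H)\ln(2T^2/\delta)},$$

which exceeds $1$ for $0<\delta<1$.

**Lemma 1** *However the agents behave, with probability at least $1-\delta$ every interval within the first $T$ steps has payoff at most $\tau v+\sigma(\delta)\sqrt\tau$, where $\tau$ is its length.*

**Proof:** Put $B=1+2H$ and $y=r-v$. For $0\le\lambda\le1$ we have $e^{\lambda y}\le1+\lambda y+\lambda^2$. By (1),

$$\mathbb E\big[e^{\lambda y}(1+\lambda h(s'))\mid s,a\big]\le 1+\lambda h(s)+B\lambda^2\le(1+\lambda h(s))e^{B\lambda^2}.$$

Iterating over a fixed interval gives $\mathbb E\, e^{\lambda\sum y}\le(1+\lambda H)e^{\tau B\lambda^2}$. Let $x=\sigma(\delta)\sqrt\tau$. If $x>\tau$, then $\sum y>x$ is impossible. Otherwise take $\lambda=x/(2B\tau)\le 1/(2B)$. Markov's inequality gives

$$\Pr\Big[\sum y>x\Big]\le2e^{-x^2/(4B\tau)}=\delta/T^2.$$

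There are at most $T^2$ intervals. □

## 3. The Protocol

Our main result is the following.

**Theorem 1** *For every library of $M$ algorithms there is a protocol, DISSENT, with the following property. Take any CISG, any $T$, any $0<\delta<1$ and any $c\ge\sigma(\delta)$. If every proposed algorithm is $(c,\delta/T)$-good, then with probability at least $1-2\delta$,*

$$\mathrm{Reg}(t)\le 9c\Big(5+\sqrt{\log_2(12c)}\Big)\sqrt{Mt}\qquad\text{for all }t\le T.$$

*Every agent decides which algorithm to execute by the same deterministic rule, whose only inputs are $M$, its own proposal and the past payoffs.*

The library need not be finite.

**Corollary 1** *For every infinite library $A_1,A_2,\dots$ there is a protocol that, under the same hypotheses and with the same probability, has regret $2^m+O\big(c\sqrt{t\log(2t)\log(2c)}\big)$ for all $t\le T$. Here $m=\max_i\theta_i$ is unknown to the agents.*

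**Proof:** At step $2^e$, for $e=0,1,\dots$, restart DISSENT on the first $e+1$ algorithms. An agent whose proposal is not yet included proposes $A_1$. Fewer than $2^m$ steps pass before all proposals are included. The proof of Theorem 1 is deterministic on an event $\mathcal E$, defined below, which covers all restarts at once. Summing its bound over the later periods gives the claim. □

We prove Theorem 1 in three cases, in which the agents know less and less. The first two use familiar ideas: running candidates for increasing periods, and dropping those that fall too far behind (Azar, Lazaric & Brunskill, 2013; Cutkosky et al., 2021). The proposals are used only in the third.

Play is divided into *runs*. At the start of a run, each agent starts a fresh copy of its part of some library algorithm. A run has a length limit, a *benchmark* $u\in[0,1]$ and a *tolerance* $f$, all common to the agents. Let $X_\tau$ be the payoff of its first $\tau$ steps. The run is *aborted* after the first step $\tau$ at which

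$$X_\tau<\tau u-f\sqrt\tau .$$

It is *completed* if it reaches its limit without being aborted. All agents see the same payoffs, so they agree on when and how a run ends.

A run that reaches step $\tau$ has $X_\tau\ge X_{\tau-1}\ge(\tau-1)u-f\sqrt{\tau}$. Hence, whatever the agents execute, the regret of its first $\tau$ steps is at most

$$\tau(v-u)+f\sqrt\tau+1. \tag{2}$$

Call a run *sound* if all agents execute the same algorithm $A_j$ and $j\in P$. The agents need not know whether a run is sound. Let $\mathcal E$ be the event that, within the first $T$ steps,

- the conclusion of Lemma 1 holds, and
- every sound run satisfies $X_\tau\ge\tau v-c\sqrt\tau$ for as long as it lasts.

Whether a run is sound is determined when it starts. Given the past, a sound run violates the second condition with probability at most $\delta/T$. There are at most $T$ runs, so $\Pr[\mathcal E]\ge1-2\delta$. For the rest of this section we assume $\mathcal E$ and consider only the first $T$ steps.

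**Case 1: Both $v$ and $c$ are known.** The agents run $A_1,A_2,\dots$ in turn, with $u=v$, $f=c$ and no length limit. A sound run is never aborted, so there are at most $M$ runs. By (2) and the Cauchy–Schwarz inequality, $\mathrm{Reg}(t)\le2c\sqrt{Mt}$.

**Case 2: Only $c$ is known.** Play proceeds in *phases* $\ell=1,2,4,\dots$. Runs in phase $\ell$ have length limit $\ell$. The benchmark is $0$ in the first phase. In each later phase it is the highest average payoff of a completed run in the preceding phase. The tolerance is $f=3c$.

Each phase has $M$ *slots*, one per algorithm. The agents keep a set $C$ of filled slots, which is emptied when a phase begins. They also keep a set $L$ of *trusted* algorithms, which is initially $[M]$ and is carried from phase to phase. A phase repeats the following steps until $C=[M]$.

1. Choose a slot $j$ and a default $g$. If $L\setminus C\neq\emptyset$, let $j=g=\min(L\setminus C)$. Otherwise let $j=\min([M]\setminus C)$ and $g=\min L$.
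2. Perform a run in which every agent executes $A_g$.
3. If the run is completed, add $j$ to $C$. If it is aborted, remove $g$ from $L$.

Thus the trusted algorithms fill their own slots first, and then a trusted algorithm fills the remaining slots. The next lemma does not depend on what is executed in step 2 or on how $f$ is chosen, so it also applies in Case 3.

**Lemma 2** *Suppose that every phase finished so far contains a completed sound run.*

*(a) A sound run with tolerance $f\ge3c$ is not aborted.*

*(b) If $f\le6c$ up to step $t$, and at most $J$ runs have been aborted by then, then $\mathrm{Reg}(t)\le9c\big(5\sqrt{Mt}+\sqrt{Jt}\big)$.*

**Proof:** We first claim that in phase $\ell$,

$$|u-v|\le c\sqrt{2/\ell}. \tag{3}$$

For $\ell=1$ this holds because $c\ge1$. For $\ell\geq2$, Lemma 1 shows that every completed run of the preceding phase has average at most $v+c\sqrt{2/\ell}$. The completed sound run of that phase has average at least $v-c\sqrt{2/\ell}$. This proves (3).

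For (a), a sound run has, for $\tau\le\ell$,

$$X_\tau\ge\tau v-c\sqrt\tau\ge\tau u-(1+\sqrt2)c\sqrt\tau\ge\tau u-f\sqrt\tau.$$

For (b), cut the last run off at step $t$. By (2) and (3), a run of length $\tau$ has regret at most $(\sqrt2+6+1)c\sqrt\tau\le9c\sqrt\tau$. It remains to bound the sum of $\sqrt\tau$ over the runs.

The aborted runs contribute at most $\sqrt{Jt}$, by Cauchy–Schwarz. Each phase has at most $M$ other runs. Let step $t$ lie in phase $\ell$. If $\ell=1$, these runs contribute at most $\min(M,t)\le\sqrt{Mt}$. Otherwise the preceding phase shows that $t\ge M\ell/2$, and they contribute at most

$$\frac{M\sqrt\ell}{1-2^{-1/2}}\le5\sqrt{Mt}.\qquad\square$$

In Case 2, induction on the phases with Lemma 2(a) shows that no member of $P$ ever leaves $L$, and that every finished phase contains a completed sound run. Lemma 2(b) then applies with $J=M$.

**Case 3: Neither $v$ nor $c$ is known.** It is natural to start with $f=1$ and double $f$ whenever $L$ becomes empty. This alone does not work. A good algorithm that starts slowly is dropped while $f$ is small. A mediocre algorithm with a steady payoff may then remain trusted forever, and nothing in the payoffs reveals the mistake.

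However, an agent whose proposal has been dropped knows that the tolerance is too small. It cannot announce this, but it can act on it. DISSENT is the procedure of Case 2, started with $f=1$, with steps 2 and 3 replaced as follows.

**2′.** Perform a run in which agent $i$ executes $A_g$ if $\theta_i\in L$, and executes $A_j$ if $\theta_i\notin L$.

**3′.** If the run is completed, add $j$ to $C$. If it is aborted, remove $g$ from $L$. If this empties $L$, double $f$ and reset $L=[M]$, leaving $C$, $\ell$ and $u$ unchanged.

Two features of these rules matter. A dissenting agent executes the algorithm of the current *slot*, which need not be its own proposal. This aligns dissenters who know nothing of one another. Also, an abort is always charged to the *default*, even when the dissenters caused it. The variables $L,C,f,u,\ell$ therefore depend on the payoffs alone and remain common to all agents.

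**Lemma 3** *Every finished phase of DISSENT contains a completed sound run.*

**Proof:** Consider the first completed run of the phase whose slot $j$ belongs to $P$. It exists because every slot is filled. When it starts, $C\cap P=\emptyset$.

If $j=g$, all agents execute $A_j$. Otherwise step 1 shows that $L\subseteq C$, and hence $L\cap P=\emptyset$. Then every agent dissents, and again all agents execute $A_j$. □

**Lemma 4** *The tolerance of DISSENT stays below $6c$.*

**Proof:** Initially $f=1<3c$. Consider the first moment, if any, at which $f\ge3c$. The tolerance has just been doubled, so $f<6c$ and $P\subseteq L=[M]$.

As long as $P\subseteq L$, nobody dissents, and all agents execute the default $A_g$. If $g\in P$, the run is sound, so by Lemmas 3 and 2(a) it is not aborted. Thus no member of $P$ leaves $L$ from this moment on. The set $L$ never empties again, and $f$ is never doubled again. □

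By Lemma 4, the tolerance takes at most $\log_2(12c)$ values. At most $M$ runs are aborted for each value. Lemmas 3 and 2(b), with $J=M\log_2(12c)$, complete the proof of Theorem 1. □

## 4. Lower Bounds

The bounds in this section hold even if the agents have identities, know $T$, and share a random string.

A *coin game* has states $0$ and $1$ and starts in state $0$. The payoff equals the current state. After joint action $a$, the next state is $1$ with probability $\mu(a)\in[1/2,3/4]$. These games are ergodic and have deterministic payoffs, with $v=\max\mu$, $H=1$ and $D\le4$. Their regret satisfies

$$\mathbb E\,\mathrm{Reg}(T)=v+\sum_{t<T}\mathbb E[v-\mu(a_t)]\ge\sum_{t\le T}\mathbb E[v-\mu(a_t)]. \tag{4}$$

We use the change-of-measure argument of Auer et al. (2002). Let $\mu'$ be obtained from $\mu$ by raising its value from $1/2$ to $1/2+\epsilon$ on a set $Y$ of joint actions, where $\epsilon\le1/4$. Fix the protocol and the agents' inputs, and let $Z$ count the steps $t\le T$ with $a_t\in Y$. By the chain rule, the relative entropy between the two laws of play is

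$$-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_\mu Z\le4\epsilon^2\,\mathbb E_\mu Z.$$

Pinsker's inequality gives

$$\mathbb E_{\mu'}Z\le\mathbb E_\mu Z+\epsilon T\sqrt{2\,\mathbb E_\mu Z}. \tag{5}$$

We first show that the product $c\sqrt M$ is necessary, already for two agents.

**Theorem 2** *Let $8\le Mk\le T$ and $0<\eta<1$. There is a library of $M$ algorithms for two agents with the following property. For every protocol there are a coin game and proposals, both $(272\sqrt{k\ln(T/\eta)},\eta)$-good, for which $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{MkT}/16$.*

**Proof:** Agent 1 has action set $[M]\times[k]$, and agent 2 has action set $[M]$. In $A_j$, agent 2 always plays $j$, and agent 1 runs UCRL2 with confidence $\eta$ on $\{j\}\times[k]$.

Draw $\theta_1,\theta_2\in[M]$ and $x_1,x_2\in[k]$ uniformly and independently. Put

$$Y=\{((\theta_1,x_1),\theta_1),\ ((\theta_2,x_2),\theta_2)\},\qquad \epsilon=\tfrac18\sqrt{Mk/T}.$$

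Let $\mu\equiv1/2$, and obtain $\mu'$ as above. In the game $\mu'$, each proposed algorithm runs UCRL2 on $k$ joint actions that include an optimal one. Both are therefore good as claimed.

In the game $\mu$, the states carry no information. Agent 2's action is independent of $\theta_1$, and $x_1$ is independent of $\theta_1$ and both agents' actions together. So at each step the first element of $Y$ is played with probability at most $1/(Mk)$. Agent 1's action is independent of $(\theta_2,x_2)$, so the same holds for the second element.

Averaged over the draw, $\mathbb E_\mu Z\le2T/(Mk)\le T/4$. By (5) and Jensen's inequality, the average of $\mathbb E_{\mu'}Z$ is at most $T/2$. By (4), some draw has expected regret at least $\epsilon T/2$. □

The remaining bounds come from a game in which only one agent has any influence. The argument adapts Lattimore's (2015) trade-off for single-agent bandits.

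A *configuration* specifies each agent's number of actions and its private input. Fix an agent $i$. For $0<\Delta\le1/8$, let $G_\Delta$ be the coin game with $\mu(a)=1/2+\Delta$ if agent $i$ plays action 1, and $\mu(a)=1/2$ otherwise.

**Lemma 5** *Let configurations $\Gamma$ and $\Gamma'$ give agent $i$ the same input and the same number $k_i\ge2$ of actions. Suppose $\Gamma'$ has $K\ge4$ joint actions. If a protocol has expected regret at most $R$ under $\Gamma$ in every $G_\Delta$, then under $\Gamma'$ it has expected regret at least*

$$\min\Big\{\frac T{32},\ \frac{KT}{1024R}\Big\}$$

*in some coin game.*

**Proof:** By (4), $R>0$. Take $\Delta=\min\{1/8,\,K/(256R)\}$. In $G_\Delta$, the other agents do not affect what agent $i$ observes. The expected number $w$ of steps in which agent $i$ does not play action 1 is therefore the same under $\Gamma$ and $\Gamma'$. By (4), $w\le R/\Delta$.

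Under $\Gamma'$, at least $K/2$ joint actions have $i$-th component different from 1. One of them, $x$, is played at most $2w/K\le\min\{T/2,\,2R/(\Delta K)\}$ times in expectation. Raise $\mu(x)$ to $1/2+2\Delta$. By (5), the expected number of plays of $x$ becomes at most

$$T/2+4T\sqrt{\Delta R/K}\le3T/4.$$

Every other joint action now loses at least $\Delta$, so the expected regret is at least $\Delta T/4$. □

For the next result, fix publicly known action sets with $k_1\ge2$ and $K\ge4$. In $A_1$, every agent always plays action 1. In $A_2$, the agents jointly simulate UCRL2 on all joint actions. In a coin game, $A_1$ has coefficient $\tilde O(1)$ whenever it is an optimal policy, and $A_2$ always has coefficient $\tilde O(\sqrt K)$.

**Theorem 3** *(a) Suppose a protocol has expected regret at most $\lambda\sqrt{KT}<T/32$ in every coin game when all agents propose $A_2$. Let agent 1 propose $A_2$, and let all the others propose $A_1$. Then the expected regret exceeds $\sqrt{KT}/(2048\lambda)$ in some coin game in which $A_1$ is optimal.*

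*(b) Suppose a protocol ignores the proposals and has expected regret at most $\lambda\sqrt T$ in every coin game in which $A_1$ is optimal. Then in some coin game its expected regret is at least $\min\{T/32,\ K\sqrt T/(1024\lambda)\}$.*

**Proof:** Take $i=1$, so that $A_1$ is optimal in every $G_\Delta$. If (a) failed, Lemma 5 with $R=\sqrt{KT}/(2048\lambda)$ would give regret at least $\min\{T/32,\,2\lambda\sqrt{KT}\}$ when all agents propose $A_2$. This contradicts the hypothesis. For (b), apply Lemma 5 with $\Gamma=\Gamma'$ and $R=\lambda\sqrt T$. □

By (a), the worst proposal governs the regret even when all agents but one know the same optimal policy. Part (b) is the known quadratic cost of model selection in our setting. It shows that no protocol that discards the proposals can satisfy Theorem 1, even for $M=2$.

## 5. Unknown Action-Set Sizes

We now return to the shared bound on action-set sizes. In this section the horizon $T\ge2$ is known, and $\tilde O$ hides logarithmic factors. The Appendix constructs two families of team algorithms. In both, an agent needs no information about the other agents.

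**Lemma 6** *Let $\eta=1/(3T^3)$, $\Lambda=\ln(4T^2/\eta)$ and $\alpha=49DN\Lambda$.*

*(a) For $1\le\kappa\le4T$ there is an algorithm $U_\kappa$, not depending on $D$, that is $(\alpha\sqrt\kappa,\,2\eta)$-good whenever $K\le\kappa$.*

*(b) Let $D$ denote a known upper bound on the diameter. For every power of two $b$ with $1\le b\le2\sqrt T$, there is an algorithm $W_b$ that is $\big(7\alpha(b+4K/b)\log_2^2(8T),\,T^{-2}\big)$-good whenever $K\le T$.*

Since $H\le D$, we have $\alpha\ge\sigma(\eta)\ge\sigma(1/T)$. We may therefore apply Theorem 1 to these algorithms with $\delta=1/T$. The failure event adds at most 2 to the expected regret.

**Corollary 2** *If each agent $i$ privately knows a bound $\kappa_i\ge K$, the team can attain expected regret $\tilde O\big(DN\sqrt{T\max_i\kappa_i}\big)$.*

**Proof:** The library consists of the $O(\log T)$ algorithms $U_\kappa$ with $\kappa$ a power of two. Agent $i$ rounds $\min(\kappa_i,T)$ up to a power of two and proposes the corresponding algorithm. If some $\kappa_i>T$, the claim is trivial. Otherwise apply Theorem 1. □

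Up to logarithmic factors, this is the guarantee the agents would get from $U_\kappa$ if the largest of their bounds were shared.

Now suppose that the agents have no bounds at all. Fix $n\ge2$ and known constants $N\ge2$ and $D\ge4$, and absorb factors depending on $N$ and $D$ into $\tilde O$. Agent $i$ knows its index and its own size $k_i\ge2$, but not the other sizes. For a protocol and a size vector $\mathbf k=(k_1,\dots,k_n)$, let $R(\mathbf k)$ be the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over games with these sizes, at most $N$ states and diameter at most $D$.

A central controller attains order $\sqrt{KT}$ for every $\mathbf k$, up to logarithmic factors. The next theorem determines which functions $R$ the team can attain. Given functions $b_i:\{2,3,\dots\}\to[1,\infty)$, define

$$\Phi_b(\mathbf k)=\min\Big\{T,\ \sqrt T\,\max_i\Big(b_i(k_i)+\frac{K}{b_i(k_i)}\Big)\Big\}.$$

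One can read $b_i(k_i)$ as agent $i$'s guess of $\sqrt K$.

**Theorem 4** *(a) For any functions $b_1,\dots,b_n$, there is a protocol with $R(\mathbf k)=\tilde O(\Phi_b(\mathbf k))$ for all $\mathbf k$.*

*(b) For any protocol, there are functions $b_1,\dots,b_n$ with $R(\mathbf k)\ge\Phi_b(\mathbf k)/64$ for all $\mathbf k$.*

**Proof:** For (a), the library consists of the $O(\log T)$ algorithms of Lemma 6(b). Agent $i$ rounds $\min(b_i(k_i),\sqrt T)$ up to a power of two and proposes the corresponding algorithm. If $K>T$ or some $b_i(k_i)>\sqrt T$, then $\Phi_b(\mathbf k)=T$ and there is nothing to prove. Otherwise apply Theorem 1.

For (b), Lemma 5 shows that whenever $k_i'=k_i$,

$$R(\mathbf k)\ge\min\Big\{\frac T{32},\ \frac{KT}{1024\,R(\mathbf k')}\Big\}. \tag{6}$$

Taking $\mathbf k'=\mathbf k$ gives $R(\mathbf k)\ge\sqrt T/32$. Hence

$$b_i(x)=\frac{32}{\sqrt T}\,\inf\{R(\mathbf k'):k_i'=x\}$$

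is at least 1. By definition, $32R(\mathbf k)\ge b_i(k_i)\sqrt T$. By (6), $32R(\mathbf k)\ge\min\{T,\,K\sqrt T/b_i(k_i)\}$. Add these two inequalities and maximize over $i$. □

With a single common guess, $b+K/b$ is the trade-off familiar from single-agent adaptation (Lattimore, 2015; Hadiji, 2019; Zhu & Nowak, 2020). Such a guess is optimal only at one scale of $K$. Theorem 1 lets each agent make its own guess, and the team can then be optimal at all scales of an entire family of games.

**Corollary 3** *Two agents who know only their own sizes can attain $R(k_1,k_2)=\tilde O((k_1+k_2)\sqrt T)$. In particular, they match the centralized rate on square games of all sizes simultaneously. Conversely, if a protocol has $R(k,k)\le\lambda k\sqrt T$ for all $k$, then*

$$R(k_1,k_2)\ge\min\Big\{\frac T{32},\ \frac{\max(k_1,k_2)\sqrt T}{1024\lambda}\Big\}.$$

**Proof:** For the upper bound, take $b_i(k)=k$. For the lower bound, suppose $k_1\le k_2$ and use (6) with $i=1$ and $\mathbf k'=(k_1,k_1)$. The other case is symmetric. □

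For protocols that are optimal on square games, the cost of not knowing the partner's size is thus that the geometric mean of $k_1$ and $k_2$ is replaced by their arithmetic mean.

## 6. Discussion

We have shown that agents in a CISG need not agree on a learning algorithm or on its parameters. It is enough that each knows a good choice, and the price of their disagreement is of order $\sqrt M$, up to logarithmic factors.

DISSENT does not try to identify the proposals. In a phase where some proposal is still trusted, everyone runs it. Once none is trusted, everyone dissents in the same way. Partial dissent may spoil some runs, but the abort rule limits the loss, and dissent stops for good once the tolerance is large enough. The distinction between satisfied and dissatisfied agents recalls the content and discontent states of Marden, Young and Pao (2014). Doubling an estimated regret coefficient is also used by Pacchiano et al. (2024). The new ingredient is rule 2′, together with the order of the slots and the charging of aborts to the default.

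The Markov structure enters Theorem 1 only through the event $\mathcal E$. The same proof therefore applies to any environment with a commonly observed payoff in $[0,1]$, provided that the conclusion of Lemma 1 holds and the proposals are good when restarted after any history. The agents' other observations may be private.

Some agreement is still assumed: the library, the protocol itself and a common clock. Theorem 4 is tight in the action-set sizes and the horizon, but we have not determined its dependence on $N$ and $D$. We also do not know whether the factor $\sqrt{\log c}$ in Theorem 1 is necessary, or whether the term $2^m$ in Corollary 1 can be replaced by a factor $\tilde O(\sqrt m)$.

## Appendix A. The Base Algorithms

Here we prove Lemma 6. The first algorithm combines the joint simulation of Brafman and Tennenholtz (2003) with the random play they suggest for repeated games. The second is a version of regret balancing (Cutkosky et al., 2021) that uses restarts.

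**The algorithm $U_\kappa$.** Let $Q=\lceil\kappa\Lambda\rceil\le2\kappa\Lambda$. Each agent privately draws a uniformly random function from $[Q]$ to its own action set. All agents simulate UCRL2 with confidence $\eta$ on the action set $[Q]$. When the simulation chooses an element of $[Q]$, each agent plays its own image of that element. The simulations see the same states and payoffs, so they agree.

Suppose $K\le\kappa$. The functions define $Q$ independent uniform joint actions. Some joint action is missing from them with probability at most $Ke^{-Q/K}\le4Te^{-\Lambda}\le\eta$. If none is missing, the simulated MDP has the same value and diameter as the induced MDP. Then, except with probability $\eta$, the regret at every $t\le T$ is at most

$$34DN\sqrt{2\kappa\Lambda^2t}\le\alpha\sqrt{\kappa t}.$$

This proves part (a).

**The algorithm $W_b$.** Play proceeds in rounds $q=b,2b,4b,\dots$. In round $q$, the agents go through the powers of two $\beta$ with $b\le\beta\le\min(q,2\sqrt T)$ in increasing order. For each $\beta$, they all perform one run of $U_{\beta^2}$, in the sense of Section 3, with length limit $(q/\beta)^2$ and tolerance $\alpha\beta$. The benchmark $u$ is the maximum of $0$ and the quantities $(X_\tau-\alpha\sqrt\tau)/\tau$ over all earlier completed runs, where $\tau$ is the length of the run.

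Suppose $K\le T$. Let $\beta_*$ be the least power of two with $\beta_*\ge b$ and $\beta_*^2\ge K$. Then

$$\beta_*\le\max(b,2\sqrt K)\le2\sqrt T,\qquad \beta_*^2/b\le b+4K/b.$$

Except with probability $\eta+2T\eta\le T^{-2}$, two things hold within the first $T$ steps. The conclusion of Lemma 1 holds with $\sigma(\eta)\le\alpha$, and every run with $\beta\ge\beta_*$ satisfies $X_\tau\ge\tau v-\alpha\beta\sqrt\tau$ throughout. Assume both. Then $u\le v$ at all times, so no run with $\beta\ge\beta_*$ is aborted.

Fix $t\le T$. We claim that throughout every round $q$ begun by step $t$,

$$v-u\le4\alpha\beta_*^2/q\qquad\text{and}\qquad q\le2\beta_*\sqrt t. \tag{7}$$

Both inequalities are immediate if $q\le\beta_*$. Otherwise $q\ge2\beta_*$, and the preceding round contains a completed run with $\beta=\beta_*$ and length $\tau=(q/(2\beta_*))^2\le t$. This gives the second inequality. It also gives $v-u\le(\alpha\beta_*+\alpha)/\sqrt\tau\le4\alpha\beta_*^2/q$, which is the first.

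Now consider a run of round $q$ that has lasted $\tau$ steps by step $t$. We have $\sqrt\tau\le q/\beta\le q/b$ and $\tau\le t$. By (2) and (7), its regret is at most

$$\frac{4\alpha\beta_*^2\,\tau}{q}+\alpha q+1\le\frac{4\alpha\beta_*^2}{b}\sqrt t+2\alpha\beta_*\sqrt t+1\le\frac{7\alpha\beta_*^2}{b}\sqrt t .$$

By (7), $q\le4T$. There are therefore at most $\log_2(8T)$ rounds, each with at most $\log_2(8T)$ runs. Summing over the runs proves part (b). □
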